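# Boundary Crossing Probabilities for Born Machines and Observable Operator Models

Claude

*Autonomous unpublished manuscript*

We study how much likelihood a sequence model gains by overfitting when its hidden memory evolves linearly but need not be a probability vector. The models are Born machines with a memory of dimension $q$ and observable operator models of rank $k$, on an alphabet of $a$ letters. A classical question in order estimation is whether a penalty of order $\log\log n$ suffices or one of order $\log n$ is necessary. We show that for these models the answer is $\log n$, in contrast with Markov chains and compact location mixtures. For Born machines with relaxation time $n^{o(1)}$ we also find the constant. On white noise, the log-likelihood ratio is asymptotic to $\frac12(a-1)(q^2-1)\log n$, which is exactly half of what BIC charges. Our upper bound applies to every stationary ergodic Born source, and shows that BIC recovers the number of qubits of memory almost surely. The factor $1/2$ is geometric: amplitudes are holomorphic in the parameters, and prescribing their moduli removes half of the real dimensions.

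## 1. Sequence model setup and notations

Let $\mathcal Y$ be an alphabet of $a\ge2$ letters. A *source* is a law $P$ on $\mathcal Y^{\mathbb N}$, and $P(w)$ is the probability of starting with the word $w$. We observe $Y_1^n=Y_1\cdots Y_n$. *White noise* means an i.i.d. source whose letter probabilities $p_y$ are all positive.

Observable operator models were introduced by Jaeger (2000) as a linear-algebraic extension of hidden Markov models. They also appear as stochastic weighted automata and predictive state representations. Born machines form a subclass in which probabilities are nonnegative by construction. They are known as norm-observable operator models in the real case (Zhao and Jaeger, 2010), as uniform matrix product states, and as pure hidden quantum Markov models. Adhikary et al. (2021) compare these formalisms.

**Definition 1 (Observable operator models).** The class $\mathcal O_k$ consists of the sources of the form $Q(w)=\alpha^\top M_{w_t}\cdots M_{w_1}\alpha'$, with real $k\times k$ matrices $M_y$.

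**Definition 2 (Born machines).** A machine of dimension $q$ is a tuple $K=(K_y)_{y\in\mathcal Y}$ of complex $q\times q$ matrices with $\sum_yK_y^\dagger K_y=I$. We identify it with an $aq\times q$ isometry and write $K(w)=K_{w_t}\cdots K_{w_1}$. A *state* is a positive semidefinite matrix $\sigma$ of trace one. Started from $\sigma$, the machine emits $w$ with probability $\operatorname{tr}K(w)\sigma K(w)^\dagger$. The resulting sources form the class $\mathcal B_q\subset\mathcal O_{q^2}$.

The operator, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. For a family of matrices, $\|A\|_2^2=\sum_w\|A(w)\|_2^2$. We write $|A|=(A^\dagger A)^{1/2}$. The largest probability that $K$ gives to $w$, over all initial states, is $\|K(w)\|^2$.

**Amount of overfitting.** For a class $\mathcal M$ of sources, we set
$$\Lambda_n(\mathcal M)=\log\sup_{Q\in\mathcal M}\frac{Q(Y_1^n)}{P(Y_1^n)}.$$

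## 2. Boundary crossing probabilities for penalized likelihood

An $aq\times q$ isometry has $2aq^2-q^2$ real parameters. Removing unitary changes of basis and one phase per letter leaves $d_q=(a-1)(2q^2-1)$. Given classes $\mathcal M_q\subset\mathcal B_q$, a finite set $\mathcal Q$ of candidate dimensions and $c>0$, consider
$$\hat q_n\in\operatorname*{argmax}_{q\in\mathcal Q}\Big\{\log\sup_{Q\in\mathcal M_q}Q(Y_1^n)-c\,\frac{d_q}{2}\log n\Big\}.\tag{1}$$
The choice $c=1$ is BIC.

**From order estimation to boundary crossing.** If $q^\circ\in\mathcal Q$ and $P\in\mathcal M_{q^\circ}$, then
$$\{\hat q_n=q\}\subset\big\{\Lambda_n(\mathcal M_q)\ge c\,(a-1)\big(q^2-(q^\circ)^2\big)\log n\big\}.\tag{2}$$
We therefore need to know which boundaries $\Lambda_n$ crosses. Wilks' theorem does not apply, because a source has a large and singular set of representations in any dimension that is too big.

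**Scope of this work.** We treat fixed dimensions and exact likelihood maximization, and leave computation aside. The order of growth of $\Lambda_n$ is determined for the full classes $\mathcal B_q$ and $\mathcal O_k$. The exact constant is determined under a slowly growing bound on the relaxation time of the fitted machines. Every stationary ergodic Born source eventually meets that bound.

**Overview of the contribution.**

**Theorem (Informal statement).** *Every stationary ergodic Born source is overfitted by at most about $\frac12(a-1)q^2\log n$ by machines of dimension $q$ with relaxation time $n^{o(1)}$. White noise is overfitted by exactly $(\frac12+o(1))(a-1)(q^2-1)\log n$.*

Section 3 gathers properties of Born machines. Section 4 reviews earlier work and states the results. Section 5 proves the upper bound, and Section 6 proves the lower bound and the corollaries.

## 3. Born machines, properties and examples

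The memory of $K$ evolves on average by $\Phi(\sigma)=\sum_yK_y\sigma K_y^\dagger$, whose adjoint we denote by $\Phi^*$.

**Definition 3 (Relaxation time).** If $\Phi$ has a unique stationary state $\rho_K$, set
$$\tau(K)=\sup_{t,\sigma}\Big\|\sum_{s<t}\big(\Phi^s(\sigma)-\rho_K\big)\Big\|_1,$$
where $\sigma$ ranges over states. Otherwise set $\tau(K)=\infty$. Let $\mathcal K_q(\tau)$ be the set of machines with $\tau(K)\le\tau$, and $\mathcal B_q(\tau)$ the class of their sources.

For such a machine, the stationary amplitudes and probabilities are
$$\Psi_m(K)=\big(K(w)\rho_K^{1/2}\big)_{|w|=m},\qquad p_K(w)=\|K(w)\rho_K^{1/2}\|_2^2 .$$
Thus $\Psi_m(K)$ is a unit vector.

**Example (Hidden rotations).** Let $K_y=\sqrt{p_y}\,U_y$ with unitary $U_y$. The output is white noise from every initial state, and the relaxation time is typically finite. Given the output, however, the memory is rotated by a known unitary and forgets nothing. This is the simplest *dark subspace* in the sense of Maassen and Kümmerer (2006).

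We use three elementary facts, proved in Appendix A.

**Lemma 1 (Relaxation).** *Let $K\in\mathcal K_q(\tau)$. With $C$ depending only on $q$:*

1. *The map $I-\Phi$ on traceless matrices, and the map $I-\Phi^*$ on $\{Z:\operatorname{tr}\rho_KZ=0\}$, have inverses of norm at most $C\tau$.*
2. *Let $S\subset\mathcal Y^m$ and $N\ge2m$. Let $F$ be the fraction of length-$m$ windows of $Y_1^N$ that lie in $S$. Under $K$, from any initial state, $\mathbb E(F-p_K(S))^2\le C(m+\tau)/N$.*

**Lemma 2 (Ergodic sources).** *Let $P\in\mathcal B_q$ be stationary and ergodic. For every $q'\ge q$, it belongs to $\mathcal B_{q'}(\tau)$ for some finite $\tau$. Moreover, there is $\kappa\ge1$ such that*
$$P(uv)\le\kappa P(u)P(v)\quad\text{for all words }u,v.\tag{3}$$

**Lemma 3 (Spanning sets).** *A bounded subset of a $d$-dimensional space contains at most $d$ elements of which every element of the subset is a linear combination with coefficients of modulus at most $2$.*

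## 4. Boundary crossing for $q$-dimensional memories

### 4.1 Previous work on minimal penalties

Penalties of order $\log\log n$ go back to Hannan and Quinn (1979). For Markov chains, Finesso (1990) showed that they suffice when the order is bounded. Csiszár and Shields (2000) proved consistency of BIC without a bound and asked for the minimal penalty. Van Handel (2011) obtained $\log\log n$ with a growing bound, and Gassiat and van Handel (2013) obtained it for compact location mixtures.

For hidden Markov models, coding arguments give consistency with penalties heavier than BIC (Gassiat and Boucheron, 2003). Gassiat and Keribin (2000) showed that the likelihood ratio diverges, through hidden chains that switch very rarely. Fuh and Pang (2027) prove, under their assumptions, consistency of BIC for general-state-space hidden Markov models, with overfitting probabilities of chi-square type. The results below show that chi-square behavior fails for Born machines. Growth of order $\log n$ is familiar from the maximum of the periodogram (An, Chen and Hannan, 1983), and our lower bound is a noncommutative relative of that phenomenon.

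We know of no work that determines the growth of $\Lambda_n$ for $\mathcal B_q$ or $\mathcal O_k$. The coding method (Shtarkov, 1987) gives the following baseline, proved in Appendix A. It does not decide between $\log\log n$ and $\log n$, and it is too large to justify BIC through (2).

**Proposition 1 (Coding bound).** *For every source, almost surely,*
$$\limsup_n\frac{\Lambda_n(\mathcal B_q)}{\log n}\le(a-1)q^2,\qquad\limsup_n\frac{\Lambda_n(\mathcal O_k)}{\log n}\le(a-1)k^2 .$$

### 4.2 Main results and contributions

Throughout, $(\tau_n)$ is nondecreasing with $\tau_n\ge1$ and $\log\tau_n=o(\log n)$. Let $\pi_m$ be the largest probability of any single value of the vector of letter counts of $Y_1^m$, and set
$$\beta(P)=\liminf_m\frac{\log(1/\pi_m)}{\log m}\ge0 .$$
White noise has $\beta(P)=(a-1)/2$.

**Theorem 1 (Upper boundary).** *If $P$ is stationary and satisfies (3), then almost surely*
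$$\limsup_n\frac{\Lambda_n(\mathcal B_q(\tau_n))}{\log n}\le\frac{(a-1)q^2}{2}-\beta(P).$$

**Theorem 2 (Lower boundary).** *Let $P$ be white noise, $q\ge2$ and $k\ge4$. There is a finite $\tau_0=\tau_0(P,q)$ such that, for every $\delta>0$, with probability tending to one,*
$$\Lambda_n(\mathcal B_q(\tau_0))\ge\Big(\frac{(a-1)(q^2-1)}2-\delta\Big)\log n,\qquad\Lambda_n(\mathcal O_k)\ge\Big(\frac{(a-1)(k-1)(k-2)}4-\delta\Big)\log n .$$

**Corollary 1 (Growth of the likelihood ratio).** *For white noise and $q\ge2$, if $\tau_n\ge\tau_0$ eventually, then*
$$\frac{\Lambda_n(\mathcal B_q(\tau_n))}{\log n}\longrightarrow\frac{(a-1)(q^2-1)}2\quad\text{in probability}.$$
*For the unrestricted classes, with $q\ge2$ and $k\ge4$, the statistics $\Lambda_n(\mathcal B_q)$ and $\Lambda_n(\mathcal O_k)$ are within universal factors of $aq^2\log n$ and $ak^2\log n$, with probability tending to one. In particular, any penalty that is $o(\log n)$ prefers these classes to the true order one.*

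**Corollary 2 (Order estimation).** *Use (1) with $\mathcal M_q=\mathcal B_q(\tau_n)$ and $\tau_n\to\infty$. Let $P$ be a stationary ergodic Born source of minimal dimension $q^\star\le\max\mathcal Q$, and let $q^\circ$ be the smallest candidate that is at least $q^\star$.*

1. *If the candidates are powers of two and $c>2/3$, then $\hat q_n=q^\circ$ eventually, almost surely. Thus BIC is strongly consistent for the number of qubits.*
2. *For any candidates, BIC satisfies $q^\circ\le\hat q_n\le\sqrt2\,q^\circ$ eventually, almost surely.*
3. *Let $P$ be white noise, and let $\mathcal Q$ contain $1$ and some larger integer. If $c>1/2$, then $\hat q_n=1$ eventually, almost surely. If $c<1/2$, then $P(\hat q_n>1)\to1$.*

**Corollary 3 (Learning from trajectories).** *Let $q\ge2$, and take $\tau_0$ from Theorem 2. Consider estimating the law of $Y_1^n$ within total variation $1/4$, with probability $2/3$, from independent trajectories of length $n$. For large $n$, the minimax number of trajectories over $\mathcal B_q(\tau_0)$ is within universal factors of $aq^2\log n$. Over $\mathcal O_k$ with $k\ge4$, it is within universal factors of $ak^2\log n$.*

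**Remark 1.** Theorem 1 assumes no identifiability, positivity or rank condition. The fitted stationary states may be singular, and $P$ need not be a Born source.

**Remark 2.** We do not obtain the exact constant for the unrestricted classes. For sources other than white noise, we do not decide the range $1/2\le c\le2/3$ in Corollary 2. Nor do we decide whether BIC separates consecutive dimensions when $q^\star\ge3$.

**Discussion of the proof technique.**

- **Covering and local mixtures.** We split the parameters into cells and dominate the likelihood on each cell by a mixture over a slightly larger one. Local mixtures are due to Lai (1988), and Maillard (2017) combines them with a covering for exponential families. Here the domination follows from holomorphy.
- **Local coordinates.** We use the tangent coordinates of Haegeman et al. (2014) and Guţă and Kiukas (2015). Our estimates have to be uniform when the stationary state degenerates.
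- **Half of the dimensions.** Machines that imitate the same source have nearly the same left and right moduli at most lengths. We prove a uniform covering bound for sets with prescribed moduli. Sorting points by their exceptional scales is borrowed from quantitative stratification (Cheeger and Naber, 2013).
- **Many hidden rotations.** Tuples of rotations slightly more than $n^{-1/2}$ apart give almost uncorrelated likelihood ratios. A second moment argument then shows that one of these ratios is large.

## 5. Analysis of the likelihood ratio: proof of Theorem 1

Let $n$ be a large power of two, and set
$$D=(a-1)q^2,\qquad\tau=\max(\tau_n,\log n),\qquad N=\lfloor n/\log^2n\rfloor,\qquad n_0=\lfloor n/\log^4n\rfloor .$$
Constants $C$ depend only on $a,q,\kappa$ unless they carry a subscript. All $o(1)$ terms are uniform over the machines and lengths considered.

Section 5.1 discards the machines that are far from $P$. Section 5.2 linearizes the amplitudes, and Section 5.3 constrains their moduli. Section 5.4 deduces a covering by about $n^{D/2}$ cells. Section 5.5 replaces each cell by a mixture, and Section 5.6 concludes.

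### 5.1 Discarding distant machines

Define
$$h_K(m)=\sum_{|w|=m}\|K(w)\|\sqrt{\kappa P(w)},\qquad U=\{K\in\mathcal K_q(\tau):h_K(N)>1/2\}.$$
By (3), $h_K$ is submultiplicative. Let $Q_K$ be the output law from the state $I/q$. Since $\|K(w)\|^2\le qQ_K(w)$, Cauchy–Schwarz gives $h_K\le\sqrt{\kappa q}$ and
$$h_K(N)\le\sqrt{\kappa q}\,\big(P(E)^{1/2}+Q_K(E^c)^{1/2}\big)\qquad\text{for all }E\subset\mathcal Y^N.\tag{4}$$

**Lemma 4 (Distant machines).** *Fix $A>0$. For large $n$, with probability at least $1-1/n$, we have $\|K(Y_1^t)\|^2\le n^{-A}P(Y_1^t)$ for all $K\in\mathcal K_q(\tau)\setminus U$ and all $t\in[n/2,n]$.*

**Proof.** The family $(K(w))_{|w|\le n}$ is a polynomial of degree at most $n$ in $aq^2$ variables. Its values therefore span a space of dimension at most $(n+1)^{aq^2}$. Lemma 3 gives at most this many machines $K^i\in\mathcal K_q(\tau)\setminus U$ such that $\|K(w)\|\le2\sum_i\|K^i(w)\|$ for all the machines and words in question.

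For fixed $A'$, Markov's inequality gives
$$P\big(\|K^i(Y_1^t)\|\ge n^{-A'}P(Y_1^t)^{1/2}\big)\le n^{A'}h_{K^i}(t)\le Cn^{A'}2^{-t/N}.$$
Since $t/N\ge\frac12\log^2n$, this is smaller than any power of $1/n$. Take $A'$ large and use a union bound over $i$ and $t$. $\square$

**Lemma 5 (Uniform integrability).** *For $K\in U$, $m\le n_0$ and $L\ge1$, the set $S=\{w\in\mathcal Y^m:p_K(w)>LP(w)\}$ satisfies $p_K(S)\le C/L+C/\log n$.*

**Proof.** Let $s=p_K(S)>0$ and $E=\{F\ge s/2\}$, with $F$ as in Lemma 1. Stationarity and $P(S)\le1/L$ give $P(E)\le2/(Ls)$. Lemma 1 gives $Q_K(E^c)\le C/(s\log n)^2$. By (4), one of these two probabilities is at least $1/(16\kappa q)$. $\square$

### 5.2 Local coordinates

For each $K$, choose $K^\perp$ so that $(K,K^\perp)$ is a unitary $aq\times aq$ matrix. For $X\in\mathbb C^{(a-1)q\times q}\simeq\mathbb C^D$, put
$$K_X=K+K^\perp X,\qquad r_K(X)=\|X\rho_K^{1/2}\|_2 .$$

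**Lemma 6 (Linearization).** *There is $c_0>0$ with the following property. For $K\in\mathcal K_q(\tau)$ and $m\le n^2$, there is a complex-linear map $\mathcal J=\mathcal J_{m,K}$, with range orthogonal to $\Psi_m(K)$, such that $\|\mathcal JX\|_2=\sqrt m\,r_K(X)$. If $\|X\|\le2\tau^{-2}$, $r=r_K(X)$ and $\sqrt m\,r\le c_0$, then for large $n$*
$$\sum_{|w|=m}K_X(w)^\dagger K_X(w)\preceq2I,\qquad\big\|(K_X(w)\rho_K^{1/2})_w-\Psi_m(K)-\mathcal JX\big\|_2\le Cmr^2+o(1).$$

**Proof.** Consider families $x_t,v_t$ of matrices indexed by the words of length $t$, related by
$$x_{t+1}=Kx_t+K^\perp v_t .$$
Here the $y$-th block of the right-hand side at $w$ is $x_{t+1}(wy)$. Since $(K,K^\perp)$ is unitary, the map $(x_0,v_0,\dots,v_{m-1})\mapsto x_m$ is an isometry.

In the absence of inputs, Definition 3 gives, from any starting time $s$,
$$\sum_{t<m}\|Xx_{s+t}\|_2^2\le\big(mr^2+\tau\|X\|^2\big)\|x_s\|_2^2.\tag{5}$$
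Let $V_m$ be the map $(v_t)_{t<m}\mapsto(Xx_t)_{t<m}$ when $x_0=0$. Splitting time in half, $V_{2m}$ has two diagonal blocks of norm $\|V_m\|$ and one off-diagonal block. The latter sends the early inputs isometrically to $x_m$ and then observes the free evolution. By (5),
$$\|V_{2m}\|\le\|V_m\|+\sqrt m\,r+\sqrt\tau\|X\|.$$
Since $V_1=0$, the norms increase with $m$, and $\tau\ge\log n$, we obtain
$$\|V_m\|\le C\sqrt m\,r+\sqrt\tau\|X\|\log_2(2m)\le C\sqrt m\,r+o(1).$$
This is at most $1/2$ when $c_0$ is small.

The evolution under $K_X$ corresponds to the feedback $v_t=Xx_t$. Hence $v=(I-V_m)^{-1}v^0$, where $v^0_t(w)=XK(w)x_0$. It follows that $\|x_m\|_2^2\le\|x_0\|_2^2+4\|v^0\|_2^2$, and (5) gives the first inequality.

Now take $x_0=\rho_K^{1/2}$ and let $\mathcal JX$ be the image of $(0,v^0)$ under the isometry. The image of $(x_0,0)$ is $\Psi_m(K)$, which gives the orthogonality. Stationarity gives $\|v^0\|_2=\sqrt m\,r$. The remainder has norm $\|v-v^0\|_2\le2\|V_m\|\sqrt m\,r$. $\square$

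**Lemma 7 (Change of basis).** *Let $K,K'\in\mathcal K_q(\tau)$ with $\|K-K'\|\le\tau^{-4}$. There are $X=X(K,K')$, a matrix $T=I+o(1)$ and a scalar $0<|\lambda|\le1$ such that*
$$K'_y=\lambda T^{-1}(K_X)_yT,\qquad\|X\|\le\tau^{-2}.$$
*Write $r(K,K')=r_K(X)$. If $m\le n^2$ and $\sqrt m\,r(K,K')\le c_0$, then for some phase $\omega$,*
$$\|\omega\Psi_m(K')-\Psi_m(K)-\mathcal J_{m,K}X\|_2\le Cm\,r(K,K')^2+o(1).\tag{6}$$

**Proof.** Let $\mathcal T(Z)=\sum_yK_y^\dagger ZK'_y$ and $\Delta=\mathcal T-\Phi^*$. For the operator norm, $\mathcal T$ is a contraction and $\Delta$ has norm at most $\tau^{-4}$. We solve $\mathcal T(T)=\lambda T$ with $T=I+Z$ and $\operatorname{tr}\rho_KZ=0$. The equation reads
$$\lambda=1+\operatorname{tr}\rho_K\Delta(T),\qquad Z=(I-\Phi^*)^{-1}\big[\Delta(T)-(\lambda-1)T\big].$$
By Lemma 1, the right-hand side is a strict contraction of the unit ball in $Z$. Its fixed point has $\|Z\|\le C\tau^{-3}$ and $|\lambda-1|\le C\tau^{-4}$.

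The tuple $\tilde K_y=\lambda^{-1}TK'_yT^{-1}$ satisfies $K^\dagger\tilde K=I$. Thus $\tilde K=K_X$ with $\|X\|\le C\tau^{-3}$.

Lemma 1 also gives $\|\rho_{K'}-\rho_K\|\le C\tau^{-3}$, so $T\rho_{K'}^{1/2}=\rho_K^{1/2}+o(1)$. By Lemma 6,
$$\lambda^{-m}\Psi_m(K')=\Psi_m(K)+\mathcal JX+O(mr^2)+o(1).$$
Taking norms and using orthogonality gives $|\lambda|^{-m}=1+O(mr^2)+o(1)$, and (6) follows. $\square$

### 5.3 Stabilization of the moduli

Let $b$ be a large integer, to be fixed independently of $n$. Set $\varepsilon=b^{-2}$ and $m_j=\lceil\tau\rceil b^{2j}$.

For a family $A=(A(w))_w$, define its *moduli* by $\mu(A)=(|A(w)|,|A(w)^\dagger|)_w$. The inequality $\||A|-|B|\|_2\le\sqrt2\|A-B\|_2$ of Araki and Yamagami (1981) shows that $\mu$ is $2$-Lipschitz.

For a word $w$ of length $m_j$, let $w'$ and $w''$ be its prefix and suffix of length $m_{j-2}$. Define
$$\iota_j(F,F')=\Big(\sqrt{P(w)/P(w')}\,F(w'),\ \sqrt{P(w)/P(w'')}\,F'(w'')\Big)_{|w|=m_j},$$
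with $0/0=0$. By stationarity, $\iota_j$ is a linear contraction. It depends on $P$ but not on the machine. We say that $K$ is *steady at $j$* if
$$\big\|\mu(\Psi_{m_j}(K))-\iota_j\mu(\Psi_{m_{j-2}}(K))\big\|_2\le\varepsilon^2 .$$

**Lemma 8 (Most lengths are steady).** *For large $n$, every $K\in U$ is steady at all but $C_b$ of the indices $j\ge2$ with $m_j\le n_0$.*

**Proof.** Put $G(w)=|K(w)\rho_K^{1/2}|^2$ and fix a unit vector $v$. The numbers $\nu(w)=v^\dagger G(w)v$ define a measure on sequences, with $\nu\le p_K$. The affinities $g_j=\sum_{|w|=m_j}\sqrt{\nu(w)P(w)}$ lie in $[0,1]$, and
$$g_{j-2}-g_j=\sum_{w'}\sqrt{\nu(w')P(w')}\,H(w')\ge0 .$$
Here $H(w')$ is one minus the affinity of the conditional laws of $w$ given $w'$ under $\nu$ and $P$. These conditional laws are at $\ell_1$ distance at most $\sqrt{8H(w')}$.

Take $S$ from Lemma 5 at length $m_{j-2}$. Outside $S$ we have $\nu\le\sqrt L\sqrt{\nu P}$. Cauchy–Schwarz then gives
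$$\sum_{|w|=m_j}\Big|\nu(w)-\frac{P(w)}{P(w')}\nu(w')\Big|\le2p_K(S)+\big(8\sqrt L\,(g_{j-2}-g_j)\big)^{1/2}.$$
Given $\eta>0$, take $L$ and then $n$ large enough that the first term is at most $\eta$. The second term exceeds $\eta$ for at most $16\sqrt L/\eta^2$ indices.

Apply this to $q^2$ fixed vectors whose projectors span the Hermitian matrices. Outside $C_\eta$ indices, we obtain
$$\sum_w\Big\|G(w)-\frac{P(w)}{P(w')}G(w')\Big\|_1\le C\eta .$$
The inequality $\|G^{1/2}-G'^{1/2}\|_2^2\le\|G-G'\|_1$ of Powers and Størmer (1970) now controls the first component of $\mu$.

For the second component, use $G(w)=K(w)\rho_KK(w)^\dagger$. It satisfies $\sum_yG(yw)=G(w)$, so the same argument applies with time reversed. Finally, take $\eta$ to be a small multiple of $\varepsilon^4$. $\square$

### 5.4 Covering with half of the dimensions

The next lemma is the origin of the factor $1/2$. Without the condition on $\mu$, the exponent would be $2D$.

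**Lemma 9 (Sets with prescribed moduli).** *Let $\mathcal Z$ be a set of finite families of $q\times q$ matrices, contained in a complex affine space of dimension at most $D$. Suppose that $\operatorname{diam}\mathcal Z\le R$ and $\operatorname{diam}\mu(\mathcal Z)\le\eta\le R$. For every $\delta>0$, the set $\mathcal Z$ splits into at most $C_\delta(R/\eta)^{D+\delta}$ parts of diameter at most $\eta$. The constant depends only on $\delta,q,D$.*

**Proof.** Let $(B_i)$ be an orthonormal basis of the direction space $\mathcal E$, and set $e(w)^2=\sum_i\|B_i(w)\|_2^2$. Then $\sum_we(w)^2\le D$, and $\|B(w)\|_2\le e(w)\|B\|_2$ for $B\in\mathcal E$. Fix a small $\theta>0$ and put $r_j=R\theta^j$.

*Exceptional radii.* For $A\in\mathcal Z$, call $w$ *$j$-critical* if $A(w)$ has a singular value in the open interval $(\theta r_je(w),\,r_je(w)/\theta)$. A word is critical for at most $2q$ indices. Hence
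$$\sum_{w\ j\text{-critical}}e(w)^2\le\theta^2\tag{7}$$
for all but $2qD/\theta^2$ indices, which we call exceptional for $A$.

*Flatness at the other radii.* Suppose that (7) holds, write $r=r_j$, and assume $\eta\le\theta r$. Let $A+B\in\mathcal Z$ with $\|B\|_2\le r$. For each $w$, express all matrices in singular bases of $A(w)$. We claim that
$$\sum_w\|B(w)+B(w)^\dagger\|_2^2\le C\theta^2r^2 .\tag{8}$$
The critical words contribute at most $4\theta^2r^2$.

For any other word, let $\Sigma=\operatorname{diag}(\sigma_i)$ be $A(w)$ with the singular values at most $\theta re(w)$ set to zero. Let $\Delta(w)=\|\mu(\Sigma+B(w))-\mu(\Sigma)\|_2$. The Lipschitz property and the assumption on $\mu(\mathcal Z)$ give $\sum_w\Delta(w)^2\le C\theta^2r^2$.

We now drop $w$ from the notation. The matrix $F=|\Sigma+B|-\Sigma$ satisfies $\|F\|_2\le\min(\Delta,\sqrt2\,re)$ and
$$\Sigma F+F\Sigma+F^2=\Sigma B+B^\dagger\Sigma+B^\dagger B .$$
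Therefore
$$|\sigma_iB_{ik}+\sigma_k\overline{B_{ki}}|\le(\sigma_i+\sigma_k)\Delta+3r^2e^2 .$$
The other modulus gives the same bound with $\sigma_i$ and $\sigma_k$ exchanged. If both are nonzero, they are at least $re/\theta$, and adding the two bounds yields
$$|B_{ik}+\overline{B_{ki}}|\le2\Delta+3\theta re .$$
If $\sigma_k=0$, the $k$-th columns of $B$ and $F$ have equal norms, at most $\Delta$. The other modulus bounds the $k$-th row of $B$ in the same way. This proves (8).

The real quadratic form $\mathsf q(B)=\frac14\sum_w\|B(w)+B(w)^\dagger\|_2^2$ on $\mathcal E$ satisfies
$$\mathsf q(B)+\mathsf q(\mathrm iB)=\|B\|_2^2 .$$
Let $\mathcal N$ be the real span of its eigenvectors with eigenvalue below $1/2$. Then $\mathcal N\cap\mathrm i\mathcal N=\{0\}$, so $\dim_{\mathbb R}\mathcal N\le D$. By (8), every $B$ under consideration is within $C\theta r$ of $\mathcal N$.

Consequently, the points of $\mathcal Z$ within $r$ of $A$ split into $C\theta^{-D}$ parts of diameter at most $\theta r$. At any radius, $C\theta^{-2D}$ parts suffice.

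*Iteration.* Let $J$ be the largest index with $r_J\ge\eta$. Sort the points of $\mathcal Z$ by their set of exceptional indices below $J$. There are at most $(J+2)^{C_\theta}$ classes. Refine each class successively from diameter $r_0$ to diameter $r_{J+1}$, using the crude count at exceptional indices and at the last step. The total number of parts is at most
$$C_\theta(J+2)^{C_\theta}(C\theta^{-D})^J .$$
Choosing $\theta$ with $C\le\theta^{-\delta/2}$ finishes the proof. $\square$

**Lemma 10 (Covering of $U$).** *Fix $\delta>0$ and take $b$ large enough. For large $n$, the set $U$ splits into at most $n^{D/2+2\delta}$ cells, in each of which all pairs satisfy*
$$\|K-K'\|\le\tau^{-4},\qquad\sqrt n\,r(K,K')\le\varepsilon .$$

**Proof.** Let $J$ be the first index with $m_J\ge n$. Split $U$ into $C\tau^{8aq^2}=n^{o(1)}$ cells of diameter at most $\tau^{-4}$. Split further by the set of unsteady indices with $m_j\le n_0$. By Lemma 8, this costs another factor $n^{o(1)}$.

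Call a cell *$j$-small* if $\sqrt{m_j}\,r(K,K')\le\varepsilon$ for all its ordered pairs. Since $r\le C\tau^{-2}$, the initial cells are $2$-small. We show how to split a $j$-small cell $W$ into $(j+1)$-small cells.

Fix $K\in W$, write $m=m_j$, and define
$$A_{K'}=\Psi_m(K)+\mathcal J_{m,K}X(K,K'),\qquad\mathcal Z=\{A_{K'}:K'\in W\}.$$
This set has diameter at most $2\varepsilon$ and lies in a complex affine space of dimension at most $D$. By (6), $A_{K'}$ is within $C\varepsilon^2$ of $\Psi_m(K')$ up to a phase.

It suffices to split $\mathcal Z$ into parts of diameter at most $\varepsilon/(4b)$. Indeed, if $K',K''$ fall in one part, apply (6) with base point $K'$ and project orthogonally to $\Psi_m(K')$. This gives
$$\sqrt m\,r(K',K'')\le\min_{|\omega|=1}\|\omega\Psi_m(K'')-\Psi_m(K')\|_2+C\varepsilon^2\le\frac{\varepsilon}{4b}+C\varepsilon^2\le\frac\varepsilon b .$$

Such a splitting always exists with $Cb^{2D}$ parts. Suppose now that the members of $W$ are steady at $j$. We have $\sqrt{m_{j-2}}\,r(K,K')\le\varepsilon^2$, so (6) gives
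$$\|\mu(\Psi_{m_{j-2}}(K'))-\mu(\Psi_{m_{j-2}}(K))\|_2\le C\varepsilon^2 .$$
Applying $\iota_j$ and steadiness yields $\operatorname{diam}\mu(\mathcal Z)\le C\varepsilon^2\le\varepsilon/(4b)$. Lemma 9 then needs only $C_\delta(8b)^{D+\delta}\le b^{D+2\delta}$ parts.

The crude count is used at the unsteady indices and at those with $m_j>n_0$, hence $O(\log\log n)$ times. Since $b^J\le b\sqrt n$, the final number of cells is at most $n^{D/2+\delta+o(1)}$. $\square$

### 5.5 Localized mixtures

**Lemma 11 (One mixture per cell).** *For each cell $W$ of Lemma 10, there is a probability law $\nu_W$ on $\mathcal Y^n$ such that $\|K'(w)\|^2\le C\nu_W(w)$ for all $K'\in W$ and all $|w|\le n$.*

**Proof.** Fix $K\in W$. Let $\mathcal C\subset\mathbb C^D$ be the unit ball of the norm
$$\max\big(\sqrt n\,r_K(X)/\varepsilon,\ \tau^2\|X\|\big).$$
It contains $X=X(K,K')$ for every $K'\in W$.

For $|w|=n$, let $\nu(w)$ be the average of $\|K_{X'}(w)\|_2^2$ over $X'\in2\mathcal C$. Taking $2\varepsilon\le c_0$, Lemma 6 shows that $\nu$ has total mass at most $2q$.

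The map $X'\mapsto K_{X'}(w)$ is holomorphic, and $\mathcal C$ is invariant under phases. So $K_X(w)$ is the average of this map over $X+\mathcal C\subset2\mathcal C$. Jensen's inequality gives $\|K_X(w)\|_2^2\le4^D\nu(w)$, and Lemma 7 gives $\|K'(w)\|_2^2\le C\nu(w)$. Shorter words follow by summing over their extensions, because $K'$ is an isometry. Normalize $\nu$. $\square$

### 5.6 Assembling the steps

It remains to gain the term $\beta(P)$. For $\varphi\in[0,2\pi)^a$, let $K^\varphi=(e^{\mathrm i\varphi_y}K_y)_y$. This operation preserves $U$ and every $\|K(w)\|$. We show that each orbit meets many cells.

Fix $K\in U$ and $m=n_0$. Let $\mathbf n(w)$ be the vector of letter counts of $w$. If $K^\varphi$ and $K^{\varphi'}$ share a cell, then (6) gives, for large $b$,
$$\Big|\sum_{|w|=m}p_K(w)e^{\mathrm i\langle\varphi-\varphi',\mathbf n(w)\rangle}\Big|=\big|\langle\Psi_m(K^{\varphi'}),\Psi_m(K^\varphi)\rangle\big|\ge3/4 .$$
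Choose a constant $L$ such that $p_K(S)\le1/4$ in Lemma 5. The sum restricted to $w\notin S$ then has modulus at least $1/2$. Its Fourier coefficients are nonnegative, sum to at most one, and are each at most $L\pi_m$.

By Parseval's identity, the phases $\varphi$ that lead to a given cell have normalized measure at most $4L\pi_m$. The orbit therefore meets at least $1/(4L\pi_m)$ cells.

Sum Lemma 11 over those cells, and let $\bar\nu$ be the average of all the $\nu_W$. For large $n$,
$$\sup_{K\in U}\|K(w)\|^2\le C\pi_m\sum_W\nu_W(w)\le n^{D/2-\beta(P)+3\delta}\,\bar\nu(w)\qquad(|w|\le n).$$
The ratio $\bar\nu(Y_1^t)/P(Y_1^t)$ is a nonnegative supermartingale. By Ville's inequality, it exceeds $n^\delta$ at some $t\le n$ with probability at most $n^{-\delta}$.

Together with Lemma 4, this gives
$$P\Big(\max_{n/2\le t\le n}\Lambda_t(\mathcal B_q(\tau_t))>\big(D/2-\beta(P)+4\delta\big)\log n\Big)\le n^{-\delta}+n^{-1}.$$
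These probabilities are summable over the powers of two. The Borel–Cantelli lemma, followed by $\delta\to0$, proves Theorem 1. $\square$

## 6. Matching lower bounds and consequences

### 6.1 Proof of Theorem 2

Fix $f:\mathcal Y\to\mathbb R$ with $\sum_yp_yf(y)=0$ and $\sum_yp_yf(y)^2=1$. We use models with a unit state vector $\zeta_t$ in a Euclidean space $V$, and rotations $R_y$ in a group $G\subset SO(V)$, such that
$$Q(Y_{t+1}=y\mid Y_1^t)=p_y\big(1+\varepsilon f(y)s_t\big),\qquad s_t=\langle z,\zeta_t\rangle,$$
$$\zeta_{t+1}=R_{Y_{t+1}}\big(\zeta_t+\varepsilon f(Y_{t+1})g(\zeta_t)+O(\varepsilon^2)\big).\tag{9}$$
Here $z$ is a fixed unit vector, $g$ is bounded, and $\varepsilon$ now denotes a small coupling strength. Both classes contain such models.

**Born machines.** Let $V$ be the traceless Hermitian matrices, with $G$ the image of $SU(q)$ acting by conjugation. Choose $U_y$ inducing $R_y$, and set
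$$K_y=\sqrt{p_y}\,U_y\big(I+\varepsilon f(y)z/\sqrt{1-1/q}\,\big)^{1/2}.$$
Start from a pure state, and let $\psi_t$ be the normalized memory vector. Then $\zeta_t=(\psi_t\psi_t^\dagger-I/q)/\sqrt{1-1/q}$ satisfies (9).

**Observable operator models.** Let $V=\mathbb R^{k-1}$ and $G=SO(k-1)$. With $h=\varepsilon f(y)$, set
$$M_y=p_y\begin{pmatrix}1&0\\0&R_y\end{pmatrix}\begin{pmatrix}1&hz^\top\\hz&zz^\top+\sqrt{1-h^2}\,(I-zz^\top)\end{pmatrix}.$$
For $|\zeta|=1$, this matrix sends $(1,\zeta)$ to $p_y(1+h\langle z,\zeta\rangle)(1,\zeta')$ with $|\zeta'|=1$. Again (9) holds.

In both cases $G$ is compact, connected and semisimple, and $V\otimes\mathbb C$ is irreducible. The constant to be reached is
$$\gamma=\tfrac12(a-1)\dim G .$$
Such a group has two elements that generate a dense subgroup (Kuranishi, 1951). Fix a tuple $R^0\in G^a$ that generates a dense subgroup.

Let $\mathfrak g\subset\operatorname{End}(V)$ be the Lie algebra. The tuples $(R^0_yAR_y^{0\top}-A)_y$ with $A\in\mathfrak g$ form a subspace of $\mathfrak g^a$ of dimension at most $\dim G$. Choose a subspace $\mathcal S\subset\mathfrak g^a$ of dimension $2\gamma$ that meets it only at zero. For $u\in\mathcal S$, put $R_y(u)=e^{u_y}R_y^0$.

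The resulting Born machines have bounded relaxation time when $u$ and $\varepsilon$ are small. Indeed, at $u=0$ and $\varepsilon=0$, the map $\Phi$ acts on $V$ as $\sum_yp_yR_y^0$. An eigenvalue of modulus one would give a common eigenvector of the $R_y^0$ in $V\otimes\mathbb C$, contrary to irreducibility. So a fixed power of $\Phi$ has norm at most $1/2$ on $V$ for all nearby machines. This defines $\tau_0$.

**Lemma 12 (Separation of rotations).** *Define $\mathcal A(T)=\sum_yp_yR_y(u)TR_y(u')^\top$ on $\operatorname{End}(V)$. For small distinct $u,u'\in\mathcal S$, we have $\|(I-\mathcal A)^{-1}\|\le C|u-u'|^{-2}$. For $u=u'$, the inverse on traceless matrices has norm at most $C$.*

**Proof.** Write $T=tI+T_0$ with $T_0$ traceless. Then
$$R_y(u)TR_y(u')^\top-T=R_y^0T_0R_y^{0\top}-T_0+t(u_y-u'_y)+O\big((|u|+|u'|)(\|T_0\|_2+|t||u-u'|)\big).$$
We claim that $(T_0,v)\mapsto(R^0_yT_0R_y^{0\top}-T_0+v_y)_y$ is injective for traceless $T_0$ and $v\in\mathcal S$. Suppose it vanishes. The orthogonal projection onto $\mathfrak g$ commutes with conjugation by $G$, so projecting shows that $v=0$ by the choice of $\mathcal S$. Then $T_0$ commutes with $G$, and Schur's lemma gives $T_0=0$.

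For small $u,u'$, it follows that
$$\langle T,(I-\mathcal A)T\rangle=\tfrac12\sum_yp_y\|R_y(u)TR_y(u')^\top-T\|_2^2\ge C^{-1}\big(\|T_0\|_2^2+t^2|u-u'|^2\big).$$
Both statements follow. $\square$

Fix $\delta\in(0,1/4)$. In a small ball of $\mathcal S$, choose $M\asymp n^{(1-3\delta)\gamma}$ points with mutual distances at least $n^{-(1-3\delta)/2}$. For $1\le x\le O(\log n)$, set $\varepsilon^2=2x\dim V/n$. Let $Q_u$ be the corresponding models, and $L_u=Q_u(Y_1^n)/P(Y_1^n)$.

**Lemma 13 (Moments).** *Uniformly over the chosen points $u\ne u'$,*
$$\mathbb E_{Q_u}\log L_u=x+o(1),\qquad\mathbb E_{Q_u}(\log L_u-x)^2=(2+o(1))x,\qquad\mathbb E_PL_uL_{u'}\le1+o(1).$$

**Proof.** Cut time into blocks of length $\ell=\lfloor n^{1-2\delta}\rfloor$. Primes refer to the model $u'$, and for now we allow $u'=u$. Consider any law with conditional letter probabilities $p_y(1+O(\varepsilon))$. We claim that, given the past at the start of a block,
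$$\mathbb E\Big[\frac1\ell\sum_{t\in\text{block}}s_ts'_t\Big]=\frac{\mathbf 1\{u=u'\}}{\dim V}+O(n^{-\delta/2}).\tag{10}$$

By Pinsker's inequality, the law of the block is within $C\varepsilon\sqrt\ell=O(n^{-\delta/2})$ of white noise in total variation. We may therefore compute under $P$.

Number the times in the block from zero, and let $W_t=R_{Y_t}\cdots R_{Y_1}$. By (9), the increments of $W_t^{-1}\zeta_t$ are martingale differences of size $O(\varepsilon)$ plus terms of size $O(\varepsilon^2)$. Hence $\mathbb E|\zeta_t-W_t\zeta_0|\le C\varepsilon\sqrt\ell$, and likewise for $u'$. Moreover,
$$\mathbb E\big[(W_t\zeta_0)(W'_t\zeta'_0)^\top\big]=\mathcal A^t(\zeta_0\zeta_0'^\top).$$
We have $\sum_{t<\ell}\mathcal A^t=(I-\mathcal A)^{-1}(I-\mathcal A^\ell)$ wherever the inverse exists, and $\mathcal A$ is a contraction. By Lemma 12, the average over the block is $O(n^{-\delta})$ if $u\ne u'$, and $I/\dim V+O(1/\ell)$ if $u=u'$. This proves (10).

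Under $Q_u$, an increment of $\log L_u$ has conditional mean $\varepsilon^2s_t^2/2+O(\varepsilon^3)$ and conditional variance $\varepsilon^2s_t^2+O(\varepsilon^3)$. By (10) and the orthogonality of the centered block sums,
$$\sum_{t<n}s_t^2=n/\dim V+O(n^{1-\delta/2})\quad\text{in }L^2.$$
Since $n\varepsilon^3\to0$, the first two statements follow.

For the third, let $\tilde Q$ have conditional probabilities
$$p_y\,\frac{(1+\varepsilon f(y)s_t)(1+\varepsilon f(y)s'_t)}{1+\varepsilon^2s_ts'_t}.$$
Then
$$\mathbb E_PL_uL_{u'}=\mathbb E_{\tilde Q}\prod_{t<n}(1+\varepsilon^2s_ts'_t)\le\mathbb E_{\tilde Q}\exp\Big(\varepsilon^2\sum_{t<n}s_ts'_t\Big).$$
One block contributes at most $\varepsilon^2\ell=O(n^{-\delta})$ in absolute value to the exponent. By (10), its conditional exponential moment is at most $\exp(C\varepsilon^2\ell n^{-\delta/2})$. Including the last incomplete block, the total is at most $\exp(Cn^{1-\delta/2}\varepsilon^2+\varepsilon^2\ell)=1+o(1)$. $\square$

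To finish the proof of Theorem 2, take $x=(1-4\delta)\gamma\log n$ and
$$Z=\frac1M\sum_uL_u\,\mathbf 1\{|\log L_u-x|\le x^{2/3}\}.$$
Lemma 13 gives $\mathbb E_PZ\to1$ and
$$\mathbb E_PZ^2\le1+o(1)+e^{x+x^{2/3}}/M\to1 .$$
Thus $P(Z>0)\to1$. On this event, some $\log L_u$ is at least $x-x^{2/3}$. Since $\delta$ is arbitrary, the theorem follows. $\square$

### 6.2 Proof of Corollaries 1 and 2

Corollary 1 combines Theorems 1 and 2 with Proposition 1. For its last sentence, the order-one class is the i.i.d. family, whose statistic is $o(\log n)$ by Theorem 1 with $q=1$.

For Corollary 2, Lemma 2 shows that (3) holds and that $P\in\mathcal M_{q^\circ}$ for large $n$. So (2) applies.

**Smaller dimensions.** Let $q<q^\star$. The class $\mathcal B_q$ is compact for convergence of word probabilities and does not contain $P$. There are thus finitely many words and $\eta>0$ such that every member of $\mathcal B_q$ differs from $P$ by more than $\eta$ on one of these words.

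For $K\in\mathcal K_q(\tau)$, pick such a word $v$ for $p_K$. In (4), let $E$ be the event that the frequency of $v$ differs from $P(v)$ by more than $\eta/2$. Ergodicity gives $P(E)\to0$, and Lemma 1 gives $Q_K(E^c)\to0$, both uniformly in $K$.

Hence $U$ is empty for large $n$. Lemma 4 then gives $\Lambda_n(\mathcal M_q)/\log n\to-\infty$ almost surely, and (2) eventually excludes $q$.

**Larger dimensions.** By Theorem 1 and (2), a candidate $q>q^\circ$ is eventually excluded whenever
$$c\big(q^2-(q^\circ)^2\big)>q^2/2 .$$
This holds if $q\ge2q^\circ$ and $c>2/3$, or if $q>\sqrt2\,q^\circ$ and $c=1$. For white noise, the value of $\beta(P)$ improves the condition to $c>1/2$. For $c<1/2$, Corollary 1 shows that every larger candidate beats $q=1$ with probability tending to one. $\square$

### 6.3 Proof of Corollary 3

Apply Lemma 13 with $x=100$ and $\delta=1/6$, and let $E_u=\{\log L_u\ge50\}$. Chebyshev's inequality gives $Q_u(E_u)\ge0.92-o(1)$. For $u'\ne u$,
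$$Q_{u'}(E_u)\le e^{-50}\,\mathbb E_PL_uL_{u'}\le2e^{-50}.$$
We have found $M\asymp n^{\gamma/2}$ laws at mutual total variation distance above $0.9$, each with Kullback–Leibler divergence at most $101$ from $P$. By Fano's inequality, at least $(\frac23\log M-\log2)/101$ trajectories are needed.

Conversely, the sets $\{w\in\mathcal Y^n:Q(w)>Q'(w)\}$ are defined by a polynomial inequality of degree $O(n)$ in $O(aq^2)$ real parameters. By Warren's (1968) bound on sign patterns, they have VC dimension $O(aq^2\log n)$. The minimum-distance estimator attains any fixed total variation accuracy with a sample size proportional to this dimension (Devroye and Lugosi, 2001). The same argument applies to $\mathcal O_k$. $\square$

## Conclusion

The likelihood ratio of Born machines and observable operator models grows like $\log n$, so iterated-logarithm penalties cannot estimate their order. The cause is a family of hidden rotations, which persists at bounded relaxation time. For Born machines with relaxation time $n^{o(1)}$, these rotations account for all the overfitting of white noise to first order, and they use up half of the BIC penalty. The remaining margin lets BIC identify the number of qubits of every stationary ergodic source. The exact constants for the unrestricted classes remain open.

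## Appendix A. Technical details

**Proof of Lemma 1.** Differences of states span the traceless matrices, so $S_t=\sum_{s<t}\Phi^s$ has norm at most $C\tau$ on them. If $(I-\Phi)Z=Z'$ with $Z$ traceless, then $Z-\Phi^tZ=S_tZ'$. Averaging over $t$ removes $\Phi^tZ$ in the limit and gives $\|Z\|\le C\tau\|Z'\|$. For $\operatorname{tr}\rho_KZ=0$, we have
$$\operatorname{tr}\Big(\sigma\sum_{s<t}\Phi^{*s}Z\Big)=\operatorname{tr}\Big(Z\sum_{s<t}(\Phi^s\sigma-\rho_K)\Big),$$
so the same argument applies to $\Phi^*$.

For the second statement, expand the square of the sum of the centered window indicators. Overlapping pairs contribute $O(Nm)$. Given the output up to the end of one window, the memory is in some state. By Definition 3, the centered indicators of all later disjoint windows have total conditional mean at most $\tau$ in absolute value. Disjoint pairs therefore contribute $O(N\tau)$. $\square$

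**Proof of Lemma 2.** Averaging the initial state over time gives a stationary state that generates $P$. It is a convex combination of extreme stationary states, and by ergodicity each of these also generates $P$.

Take one of them, $\rho$. Its support is invariant under all the $K_y$, so we restrict the machine to it. Now $\rho$ is invertible. A nonzero traceless Hermitian fixed matrix $Z$ would give stationary states $\rho\pm\eta Z$, contradicting extremality. So $I-\Phi$ is invertible on traceless matrices. The partial sums $(I-\Phi)^{-1}(I-\Phi^t)$ are bounded, and the relaxation time is finite. Also
$$P(v\mid u)\le\|K(v)\|^2\le P(v)/\lambda_{\min}(\rho),$$
which is (3).

To increase the dimension from $d$ to $d+1$, send the new basis vector to a unit vector of $\mathbb C^{ad}$ orthogonal to the range of $K$. This is possible because $a\ge2$. The memory returns to the old space after one step, so the relaxation time stays finite. $\square$

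**Proof of Lemma 3.** This is the barycentric spanner of Awerbuch and Kleinberg (2004). Within the span of the set, choose a basis from the set whose determinant has at least half the supremal modulus. Cramer's rule bounds the coefficients by $2$. $\square$

**Proof of Proposition 1.** Let $H_n$ be the dimension of the span of the words of length $n$ in $a$ generic $k\times k$ matrices. The algebra of generic matrices has Gelfand–Kirillov dimension $(a-1)k^2+1$ (Procesi, 1967; see Drensky and Formanek, 2004). In particular,
$$\sum_{t\le n}H_t\le n^{(a-1)k^2+1+o(1)}.$$
All functions $w\mapsto\alpha^\top M_{w_n}\cdots M_{w_1}\alpha'$ satisfy the linear relations among generic words. They thus lie in a common space of dimension $H_n$.

Let $S_n=\sum_{|w|=n}\sup_QQ(w)$. For $\mathcal O_k$, Lemma 3 gives $S_n\le2H_n$. For $\mathcal B_q$, take $k=q$ and let $\Pi$ be the orthogonal projection onto the common space. Applying Cauchy–Schwarz to each entry gives $\|K(w)\|_2^2\le q\,\Pi_{ww}$, so $S_n\le qH_n$.

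The sequence $S_n$ is nondecreasing. Hence $nS_n\le\sum_{t\le2n}S_t$, and $S_n\le n^{(a-1)k^2+o(1)}$. The law $\nu(w)=\sup_QQ(w)/S_n$ on $\mathcal Y^n$ satisfies $Q(w)\le S_n\nu(w)$ for all $|w|\le n$. Ville's inequality along the powers of two concludes as in Section 5.6. $\square$
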